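\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[REM universality: sharp threshold and dependent thinning]{REM universality for linear random energy:\\ sharp threshold and dependent thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Hamiltonian $H_n(\sigma)=\sum_{i\le n}h_i(\sigma_i-m)$, with i.i.d.\ fields and spins in a finite set, on a thinned configuration space. Concetti and Franchini proved that independent thinning, in a range of exponential densities, gives the Poisson extremes and the Poisson--Dirichlet Gibbs weights of the Random Energy Model (REM). For fields with finite variance and $\PP(|h_1|\le t)\asymp t^\alpha$ near zero, we determine exactly which densities of independent thinning give these limits. For unbiased Ising spins, the retention probability must tend to zero, however slowly, and the mean number of retained configurations must diverge. The same condition is sufficient for every pairwise independent thinning. At exponential densities below the threshold, we only need the support of $h_1$ to have a finite accumulation point. If moreover $\E|h_1|<\infty$, the REM limits hold on every deterministic set whose one- and two-point counts are those of the random set up to factors $e^{o(n)}$. For symmetric fields with the above behavior near zero, they also hold on the Hamming codes.
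\end{abstract}
\maketitle

\section*{Introduction}

In Derrida's Random Energy Model (REM) \cite{Derrida} the energy levels are independent. The highest levels converge to a Poisson point process with exponential intensity, and the low-temperature Gibbs weights converge to a Poisson--Dirichlet law $\PD(\theta,0)$, the signature of one-step replica symmetry breaking (1RSB). One speaks of REM universality when a correlated Hamiltonian has the same statistics.

Poisson statistics were first proved in narrow energy windows \cite{BCMN,BK}. Ben Arous, Gayrard and Kuptsov \cite{BGK} then obtained the REM limits for the extremes over a random subset of configurations, of size $e^{o(\sqrt n)}$ in the linear model. Arguin and Kistler \cite{AK} treated a linear Hamiltonian with an added REM term. The closest work is that of Concetti and Franchini \cite{CFa,CFb}, who used a centering depending on the fields to reach subsets of exponential size in the purely linear model.

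In their theorem each configuration is kept with an exponentially small probability, and the Poisson law comes from the mutual independence of these decisions. The present work weakens both requirements. We find the exact amount of dilution that is needed, and we show that only the one- and two-point statistics of the retained set matter.

Let $\Omega\subset\R$ be finite with $|\Omega|\ge2$, and let $p$ be a probability on $\Omega$ with full support and mean $m$. Let $h=(h_i)_{i\ge1}$ be i.i.d.\ real random variables. For $\sigma\in\Omega^n$ and a deterministic sequence $C_n$, set
\[
H_n(\sigma):=\sum_{i=1}^n h_i(\sigma_i-m),\qquad
P(\sigma):=\prod_{i=1}^np(\sigma_i),\qquad
q_\sigma:=\min\{1,e^{C_n}P(\sigma)\},
\]
and write $q(B):=\sum_{\sigma\in B}q_\sigma$. A \emph{thinning} is a random set $\cG_n\subset\Omega^n$, independent of $h$, with $\PP(\sigma\in\cG_n)=q_\sigma$ for all $\sigma$. It is \emph{independent} if the events $\{\sigma\in\cG_n\}$ are mutually independent. We will only ask that
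\begin{equation}\label{eq:pair}
\PP(\sigma,\tau\in\cG_n)\le(1+o(1))\,q_\sigma q_\tau\qquad\text{uniformly in }\sigma\ne\tau,
\end{equation}
which holds in particular under pairwise independence.

To describe the normalization, define
\[
g(x):=\log\sum_{\omega\in\Omega}p(\omega)e^{x(\omega-m)},\qquad
\kappa(x):=xg'(x)-g(x),\qquad
\kappa_\infty(x):=\lim_{\lambda\to\infty}\kappa(\lambda x).
\]
The function $\kappa$ is bounded. Its limit $\kappa_\infty(x)$ equals $-\log p(\max\Omega)$ for $x>0$, $-\log p(\min\Omega)$ for $x<0$, and $0$ for $x=0$. Put
\[
I(\lambda):=\E\kappa(\lambda h_1),\qquad
\gamma:=\E\kappa_\infty(h_1),\qquad
\Gamma_n:=\sum_{i=1}^n\kappa_\infty(h_i).
\]
Thus $e^{-\Gamma_n}$ is the $P$-probability that $H_n$ takes its maximal value. Some of our statements use the small-ball condition
\begin{equation}\label{eq:ball}
\PP(|h_1|\le t)\asymp t^\alpha\quad\text{as }t\downarrow0,\qquad\text{for some }\alpha>0,
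\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. Gaussian fields satisfy it with $\alpha=1$. We distinguish three regimes:
\begin{itemize}
\item[(A)] $C_n/n\to c\in(0,\gamma)$, and the support of the law of $h_1$ has an accumulation point in $\R$;
\item[(B)] $C_n/n\to0$, $C_n\to\infty$, and $0<\var h_1<\infty$;
\item[(C)] $C_n/n\to\gamma$, $\Gamma_n-C_n\to\infty$ in probability, and \eqref{eq:ball} holds.
\end{itemize}
In each of them $I$ is an increasing bijection from $(0,\infty)$ onto $(0,\gamma)$, and $0<C_n<n\gamma$ for large $n$. We define a deterministic scale $\lambda_n>0$ and its empirical version $\Lambda_n>0$ by
\[
nI(\lambda_n)=C_n,\qquad \sum_{i=1}^n\kappa(\Lambda_nh_i)=C_n .
\]
With $M_n(\lambda):=\sum_{i\le n}g(\lambda h_i)$, the centering is
\begin{equation}\label{eq:An}
A_n(h):=M_n'(\Lambda_n)-\frac1{2\Lambda_n}\log\bigl(2\pi\Lambda_n^2M_n''(\Lambda_n)\bigr).
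\end{equation}
We will see that $\Lambda_n$ exists with probability tending to one; otherwise we set $A_n=0$.

Let $E_{n,1}\ge E_{n,2}\ge\cdots$ be the energies of the configurations of $\cG_n$, with $E_{n,j}=-\infty$ for $j>|\cG_n|$. For a deterministic $\beta_n>0$, let $w^{(n)}$ be the nonincreasing rearrangement, completed by zeros, of the Gibbs weights
\[
G_n(\sigma):=\frac{e^{\beta_nH_n(\sigma)}}{\sum_{\tau\in\cG_n}e^{\beta_nH_n(\tau)}},\qquad\sigma\in\cG_n .
\]
Let $\eta_1>\eta_2>\cdots$ be the points of a Poisson process with intensity $e^{-x}dx$. We say that $\cG_n$ has \emph{REM statistics with centering $A_n$} if
\begin{align}
\bigl(\lambda_n(E_{n,j}-A_n)\bigr)_{j\le k}&\xrightarrow{d}(\eta_j)_{j\le k}&&\text{for every }k,\label{eq:PPP}\\
w^{(n)}&\xrightarrow{d}\PD(\theta,0)\ \text{ in }\ell^1&&\text{whenever }\lambda_n/\beta_n\to\theta\in(0,1).\label{eq:PD}
\end{align}
Since $\eta_j\to-\infty$, \eqref{eq:PPP} implies the convergence in distribution of the associated point processes.

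\begin{theorem}\label{thm:main}
In each of the regimes \textup{(A)}, \textup{(B)} and \textup{(C)}, every thinning satisfying \eqref{eq:pair} has REM statistics with the centering \eqref{eq:An}. The conditional laws given $\cG_n$ converge to the same limits in probability.
\end{theorem}

In regime (A) we have $\lambda_n\to\tilde\lambda:=I^{-1}(c)$. After a constant shift of $A_n$, the unscaled levels therefore converge to the Poisson process with intensity $e^{-\tilde\lambda x}dx$, which is the conclusion of \cite{CFa} and \cite[Theorem~1.3]{CFb}. Those results assume independent thinning, $C_n=nc$ with $c<-\log\max p$, a third moment, a linear small-ball bound, and a density component bounded below on an interval. These hypotheses imply (A). The range $c<\gamma$ is strictly larger than theirs, for instance, for biased Ising spins and fields of both signs with no atom at zero. Regimes (B) and (C) leave the exponential scale, and they reach the exact boundary of REM behavior.

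\begin{theorem}\label{thm:sharp}
Assume $\E h_1^2<\infty$ and \eqref{eq:ball}, and let $C_n$ be any real sequence. For the independent thinning, the following are equivalent:
\begin{itemize}
\item[(i)] $C_n\to\infty$, and $\Gamma_n-C_n\to\infty$ in probability;
\item[(ii)] for some possibly random $a_n>0$ and $a_n'\in\R$, $(a_n(E_{n,j}-a_n'))_{j\le k}\xrightarrow{d}(\eta_j)_{j\le k}$ for every $k$;
\item[(iii)] for some $\beta_n>0$ and $\theta\in(0,1)$, $w^{(n)}\xrightarrow{d}\PD(\theta,0)$.
\end{itemize}
Under \textup{(i)}, the conclusions of Theorem~\ref{thm:main} hold for every thinning satisfying \eqref{eq:pair}.
\end{theorem}

For unbiased Ising spins, $q_\sigma=q_n$ does not depend on $\sigma$ and $\Gamma_n=n\log2$. Condition (i) then reads
\[
2^nq_n\to\infty\qquad\text{and}\qquad q_n\to0 .
\]

The retained set need not be random. By the \emph{symmetric case} we mean that $\Omega=\{-1,1\}$, $m=0$, and $h_1$ has a symmetric law. Let $\mathfrak S_n$ be the group of permutations of the sites. In the symmetric case, $\mathfrak S_n$ may instead be taken to be the group generated by permutations and spin flips. A sequence of deterministic sets $\cC_n\subset\Omega^n$ is \emph{balanced} if there are $1\le D_n=e^{o(n)}$ such that, for large $n$,
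\begin{equation}\label{eq:bal}
\frac{q(O)}{D_n}-1\le|\cC_n\cap O|\le D_nq(O),\qquad
|\cC_n^2\cap O'|\le D_n\sum_{(\sigma,\tau)\in O'}q_\sigma q_\tau
\end{equation}
for every $\mathfrak S_n$-orbit $O$ of configurations and every orbit $O'$ of ordered pairs of distinct configurations.

\begin{theorem}\label{thm:det}
Assume \textup{(A)} with $C_n=nc$, and $\E|h_1|<\infty$. Then every balanced sequence $\cC_n$ has REM statistics with some $h$-measurable centering.
\end{theorem}

In the symmetric case, with the larger group, \eqref{eq:bal} only says that $|\cC_n|=e^{cn+o(n)}$ and that, uniformly in $d\ge1$, the number of pairs at Hamming distance $d$ is at most $e^{o(n)}|\cC_n|^22^{-n}\binom nd$. Regime (C) provides explicit examples, which are much denser. We identify $\{0,1\}^n$ with $\{-1,1\}^n$.

\begin{corollary}\label{cor:bch}
Consider the symmetric case and assume \eqref{eq:ball}. Fix $r\ge1$ and, for $n=2^k-1$, let $\cC_n$ be the primitive narrow-sense binary BCH code of length $n$ and designed distance $2r+1$; for $r=1$ this is the Hamming code. Then $\cC_n$ has REM statistics with $C_n=\log|\cC_n|$ and the centering \eqref{eq:An}.
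\end{corollary}

Under \eqref{eq:pair} the Laplace functional does not factorize, and we have no Poisson formula for moments of order higher than two. We therefore reverse the implication used in \cite{CFa}. We identify the Gibbs weights by an integration by parts in those fields that fall in a short interval, and we recover the energy levels from the weights.

Several ingredients come from earlier work. The centering \eqref{eq:An} is a variant of the one in \cite{CFa,CFb}, and the kernel estimate follows the tilting method of Bahadur and Ranga Rao \cite{BR}; see \cite{BM} for random weights. Deriving Poisson--Dirichlet weights from a two-valued overlap and identities of Ghirlanda--Guerra type \cite{GG} is a known route \cite[Section~1.2]{Tal}, \cite{AZ}. Approximate integration by parts for non-Gaussian disorder appears in \cite{CH,Chen}. Averaging a fixed code over the symmetries of the cube is the device of Shulman and Feder \cite{SF}, and \eqref{eq:bal} is modeled on the packing lemma of \cite{CK}. For the relation between codes and the REM at the level of the free energy, see \cite{Mon}.

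\section*{The conditional kernel}

We begin with the mean number of retained levels above $A_n$, given $h$. Until the proof of Theorem~\ref{thm:sharp} we work in one of the regimes (A)--(C). All arguments apply equally along a subsequence of values of $n$.

Replacing $\Omega$ by $\Omega-m$, we assume $m=0$. Note that $g\ge0$. Let $\ell$ be the diameter of $\Omega$ and $\ell_0$ the smallest distance between two of its points. The letter $K$ denotes constants that do not depend on $n$, and ``w.h.p.'' means with probability tending to one. Set
\[
x_i:=\lambda_nh_i,\qquad V_n:=\min\{C_n,\,n\gamma-C_n\}.
\]
The tilted law $p_x(\omega):=p(\omega)e^{x\omega-g(x)}$ has mean $g'(x)$ and variance $g''(x)$, with $0<g''(x)\le Ke^{-\ell_0|x|}$. Also $\kappa'(x)=xg''(x)$. With $v(x):=x^2g''(x)$ and $\phi(x):=\min\{x^2,e^{-\ell_0|x|/4}\}$, it follows that
\begin{equation}\label{eq:elem}
\sup_{\vartheta\in[1/2,2]}(1+|\vartheta x|)\,v(\vartheta x)\le K\phi(x),\qquad
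0\le\kappa_\infty(x)-\kappa(x)\le Ke^{-\ell_0|x|/4}.
\end{equation}
The next lemma is the only place where the three regimes are treated separately.

\begin{lemma}\label{lem:env}
We have $V_n\to\infty$, and the following hold.
\begin{itemize}
\item[(a)] $\sum_{i\le n}\kappa(x_i)=C_n+o_\PP(V_n)$ and $n\E\phi(x_1)=O(V_n)$.
\item[(b)] There is $L<\infty$ such that, for each $\varepsilon\in(0,1]$ and large $n$, there are deterministic intervals $J_n\subset[-L,L]$ of length at most $\varepsilon$ for which
\[
N:=n\PP(x_1\in J_n),\qquad s^2:=\var(x_1\mid x_1\in J_n)
\]
satisfy $\liminf_n Ns^2/V_n>0$.
\end{itemize}
\end{lemma}

\begin{proof}
A sum of i.i.d.\ variables with values in $[0,K]$ has variance at most $K$ times its mean. In regimes (A) and (B) we have $C_n\asymp V_n\to\infty$, so this gives the first claim of (a).

In regime (A), $\lambda_n\to\tilde\lambda$ and $V_n\asymp n$, so the second claim of (a) is immediate. For (b), take $J_n=\lambda_nJ$, where $J$ is the interval of length $\varepsilon/(2\tilde\lambda)$ centered at a fixed accumulation point of the support. The law of $h_1$ conditioned on $J$ is not a point mass, so $Ns^2\asymp n$.

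In regime (B), $\lambda_n\to0$. Dominated convergence gives $I(\lambda)\sim\frac12g''(0)\lambda^2\E h_1^2$ as $\lambda\to0$, hence $V_n\asymp n\lambda_n^2$. Since $\phi(x)\le x^2$, this completes (a). For (b), take $J_n=\lambda_nJ$, where $J$ is a bounded interval on which the law of $h_1$ is nondegenerate. Then $Ns^2\asymp n\lambda_n^2$.

In regime (C), either $\kappa_\infty(h_1)$ is constant and $\Gamma_n=n\gamma$, or the central limit theorem forces $(n\gamma-C_n)/\sqrt n\to\infty$. In both cases
\begin{equation}\label{eq:Gam}
n\gamma-C_n\to\infty,\qquad \Gamma_n-n\gamma=o_\PP(n\gamma-C_n).
\end{equation}
Thus $V_n=n\gamma-C_n$ for large $n$, and $\lambda_n\to\infty$. The sum $\sum_i(\kappa_\infty-\kappa)(x_i)$ has mean $V_n$ and variance $O(V_n)$. Together with \eqref{eq:Gam}, this gives the first claim of (a). By \eqref{eq:ball}, $\PP(|h_1|\le t)\le Kt^\alpha$ for all $t>0$, so $\E e^{-\ell_0|x_1|/4}\le K\lambda_n^{-\alpha}$. As $\kappa_\infty-\kappa$ is bounded away from zero on $0<|x|\le1$, \eqref{eq:elem} and \eqref{eq:ball} yield $V_n\asymp n\lambda_n^{-\alpha}$, and (a) follows.

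For (b), take $J_n=[-\varepsilon/2,\varepsilon/2]$, so that $N\asymp V_n$. By \eqref{eq:ball} there is $\rho\in(0,1)$ with $\PP(\rho t<|h_1|\le t)\asymp t^\alpha$. Given $x_1\in J_n$, the events $\{|x_1|>\rho\varepsilon/2\}$ and $\{|x_1|\le\rho\varepsilon/4\}$ both have probability bounded away from zero. Hence $s$ is bounded away from zero.
\end{proof}

For fixed $\varepsilon$, let
\[
\cI:=\{i\le n:x_i\in J_n\},\qquad z_i:=x_i-\E[x_1\mid x_1\in J_n]\quad(i\in\cI).
\]
Then $|z_i|\le\varepsilon$ and $N\ge Ns^2\to\infty$. By Chebyshev's inequality, w.h.p.,
\begin{equation}\label{eq:good}
\frac N2\le|\cI|\le2N,\quad
\sum_{i\in\cI}z_i^2\le2Ns^2,\quad
\min_{y\in\R}\sum_{i\in\cI}(x_i-y)^2\ge\frac{Ns^2}2,\quad
\sum_{i\le n}\phi(x_i)\le KV_n .
\end{equation}
For the third bound, note that the minimum equals $\sum_\cI z_i^2-|\cI|^{-1}(\sum_\cI z_i)^2$, and that the subtracted term has mean at most $s^2\le1$. Taking $\varepsilon=1$ and $y=0$, and using \eqref{eq:elem} and $\min_{[-2L,2L]}g''>0$, we get w.h.p.
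\begin{equation}\label{eq:var}
V_n/K\le\sum_{i\le n}v(\vartheta x_i)\le KV_n\qquad\text{for all }\vartheta\in[1/2,2].
\end{equation}
This sum equals $\vartheta\frac{d}{d\vartheta}\sum_i\kappa(\vartheta x_i)$. By Lemma~\ref{lem:env}(a), $\Lambda_n$ therefore exists w.h.p., and $\Lambda_n/\lambda_n\to1$ in probability. The sum also equals $(\vartheta\lambda_n)^2M_n''(\vartheta\lambda_n)$, so $\lambda_nA_n=\lambda_nM_n'(\lambda_n)+o_\PP(V_n)$. Since $\lambda_nM_n'(\lambda_n)=\sum_i(g+\kappa)(x_i)$, we obtain
\begin{equation}\label{eq:center}
\lambda_nA_n=\sum_{i\le n}g(x_i)+C_n+o_\PP(V_n).
\end{equation}

\begin{proposition}\label{prop:kernel}
For $x\in\R$, let $\cS_n(x):=\{\sigma:\lambda_n(H_n(\sigma)-A_n)\ge x\}$. Then $q(\cS_n(x))\to e^{-x}$ in probability. Moreover, w.h.p., $e^{C_n}P(\sigma)\le e^{-V_n/K}$ for all $\sigma\in\cS_n(x)$.
\end{proposition}

\begin{proof}
Every subsequence has a further subsequence along which, almost surely, $\Lambda_n/\lambda_n\to1$ and \eqref{eq:good} holds eventually for each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. It suffices to work with such a subsequence and such a realization of $h$.

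Put $y_i:=\Lambda_nh_i$, $\hat\mu:=\bigotimes_ip_{y_i}$, and $W:=\sum_iv(y_i)\asymp V_n$. Under $\hat\mu$, the variable $X_0:=\sum_iy_i(\sigma_i-g'(y_i))$ is centered with variance $W$. Let
\[
X:=\Lambda_n(H_n-A_n)=X_0+\tfrac12\log(2\pi W).
\]
The definition of $\Lambda_n$ gives $\hat\mu(\sigma)=P(\sigma)e^{X_0(\sigma)+C_n}$, that is,
\begin{equation}\label{eq:tilt}
e^{C_n}P(\sigma)=\sqrt{2\pi W}\,e^{-X(\sigma)}\hat\mu(\sigma).
\end{equation}
At least $N/2$ sites have $|y_i|\le2L$, so $\max_\sigma\hat\mu(\sigma)\le e^{-V_n/K}$. This proves the second claim. In particular $q_\sigma=e^{C_n}P(\sigma)$ on $\cS_n(x)$.

Let $\varphi_n$ be the characteristic function of $X_0$ under $\hat\mu$. The third absolute moments of the summands add up to at most $\ell\sum_i|y_i|v(y_i)\le KV_n=o(W^{3/2})$. By Lyapunov's theorem, $\varphi_n(u/\sqrt W)\to e^{-u^2/2}$.

Next fix $T$, and choose $\varepsilon$ with $T\ell\varepsilon\le1$. For $|t|\le T$ set $\psi_i:=t\ell y_i/2$. For $i\in\cI$, the squared modulus of the $i$th factor of $\varphi_n(t)$ is
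\[
\sum_{\omega,\omega'}p_{y_i}(\omega)p_{y_i}(\omega')\cos\bigl(ty_i(\omega-\omega')\bigr)\le1-K^{-1}\sin^2\psi_i ,
\]
as one sees from the terms with $|\omega-\omega'|=\ell$. For $i,j\in\cI$ we have $|\psi_i-\psi_j|\le1$, and so
\[
\tfrac12(\psi_i-\psi_j)^2\le\sin^2(\psi_i-\psi_j)\le2\sin^2\psi_i+2\sin^2\psi_j .
\]
Summing over $i,j\in\cI$ gives $\sum_\cI\sin^2\psi_i\ge\frac14\min_y\sum_\cI(\psi_i-y)^2$. By \eqref{eq:good}, there is $c_T>0$ such that, for large $n$,
\begin{equation}\label{eq:char}
|\varphi_n(t)|\le e^{-c_TWt^2},\qquad|t|\le T.
\end{equation}

Let $\nu_n$ be $\sqrt{2\pi W}$ times the law of $X$ under $\hat\mu$. Suppose that $f$ is integrable and $f(y)=\frac1{2\pi}\int\hat f(t)e^{\mathrm ity}dt$, with $\hat f$ continuous and compactly supported. Then
\[
\int f(y-y_0)\,\nu_n(dy)=\frac1{\sqrt{2\pi}}\int\hat f\Bigl(\frac u{\sqrt W}\Bigr)\,
e^{\mathrm iu(\frac12\log(2\pi W)-y_0)/\sqrt W}\,\varphi_n\Bigl(\frac u{\sqrt W}\Bigr)du .
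\]
By \eqref{eq:char}, this is bounded uniformly in $y_0$ and in large $n$. For $y_0=0$ it tends to $\hat f(0)=\int f$, by dominated convergence.

As in \cite[Chapter~10]{Breiman}, apply this to $f(y)=f_0(y)e^{\mathrm i\xi y}$, $\xi\in\R$, where $f_0(y)=y^{-2}(\sin^2y+\sin^2\pi y)$ is continuous and strictly positive. L\'evy's continuity theorem shows that $f_0\,d\nu_n\to f_0\,dy$ weakly, so $\nu_n$ converges vaguely to Lebesgue measure. The uniform bound gives $\sup_y\nu_n([y,y+1])\le K$. Hence, by \eqref{eq:tilt},
\[
e^{C_n}P(X\ge x)=\int_{[x,\infty)}e^{-y}\nu_n(dy)\to e^{-x}.
\]
Since $\Lambda_n/\lambda_n\to1$, monotonicity in $x$ gives the first claim.
\end{proof}

\section*{REM statistics of the energy levels}

The kernel locates the deep levels of the extremal process. The gaps between the levels come from a criterion for the Gibbs weights, which we state here and prove in the next section. Put
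\[
Y(\sigma):=\lambda_nH_n(\sigma)-\sum_{i\le n}g(x_i)-C_n,\qquad
\cT_\delta:=\{\sigma:Y(\sigma)\ge-\delta V_n\}.
\]
By \eqref{eq:center}, $\cS_n(x)\subset\cT_\delta$ w.h.p., for all fixed $x$ and $\delta>0$. For $\delta<1$ we have $H_n>0$ on $\cT_\delta$, because $g\ge0$ and $C_n\ge V_n$. Hence $\cT_\delta$ contains no pair $\sigma,-\sigma$.

\begin{proposition}\label{prop:weights}
Let $\cG_n\subset\Omega^n$ be a random set independent of $h$. Suppose that, for some $D_n\ge1$ with $\log D_n=o(V_n)$,
\begin{equation}\label{eq:P1}
\PP(\sigma\in\cG_n)\le D_nq_\sigma,\qquad
\PP(\sigma,\tau\in\cG_n)\le D_nq_\sigma q_\tau\qquad\text{for all }\sigma\text{ and all }\tau\ne\pm\sigma,
\end{equation}
and that
\begin{equation}\label{eq:P2}
\PP(\cG_n\cap\cT_\delta\ne\emptyset)\to1\qquad\text{for every }\delta>0.
\end{equation}
Then \eqref{eq:PD} holds, and the conditional law of $w^{(n)}$ given $\cG_n$ converges to the same limit in probability.
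\end{proposition}

Recall that $\PD(\theta,0)$ is the law of $(e^{\eta_j/\theta}/\sum_ie^{\eta_i/\theta})_{j\ge1}$ \cite[Proposition~10]{PY}. For $\beta_n=2\lambda_n$ we have $\lambda_n(E_{n,j}-E_{n,k})=\frac12\log(w^{(n)}_j/w^{(n)}_k)$. Under the hypotheses of the proposition, it follows that
\begin{equation}\label{eq:gaps}
\bigl(\lambda_n(E_{n,j}-E_{n,k})\bigr)_{j\le k}\xrightarrow{d}(\eta_j-\eta_k)_{j\le k}\qquad\text{for every }k,
\end{equation}
and the conditional laws given $\cG_n$ again converge in probability. The variables $e^{-\eta_k}$ are the arrival times of a unit Poisson process, so
\begin{equation}\label{eq:lln}
\eta_k+\log k\to0\quad\text{almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use \eqref{eq:pair} only for $\tau\ne\pm\sigma$. Let $\mathcal N_n(x):=|\cG_n\cap\cS_n(x)|$. W.h.p.\ $\cS_n(x)$ contains no pair $\sigma,-\sigma$. Thus \eqref{eq:pair} and Proposition~\ref{prop:kernel} give
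\[
\E[\mathcal N_n(x)\mid h]=e^{-x}+o_\PP(1),\qquad\var(\mathcal N_n(x)\mid h)\le e^{-x}+o_\PP(1).
\]
Write $\xi_{n,j}:=\lambda_n(E_{n,j}-A_n)$, so that $\xi_{n,k}\ge x$ if and only if $\mathcal N_n(x)\ge k$. Chebyshev's inequality at $x=-\log k\pm\delta$ yields, for every $\delta>0$,
\begin{equation}\label{eq:anchor}
\limsup_{n\to\infty}\PP\bigl(|\xi_{n,k}+\log k|>\delta\bigr)\le K_\delta/k .
\end{equation}
Since $k$ is arbitrary, \eqref{eq:anchor} and \eqref{eq:center} imply \eqref{eq:P2}. Condition \eqref{eq:P1} holds with $D_n=2$ for large $n$. Proposition~\ref{prop:weights} now gives \eqref{eq:PD} and \eqref{eq:gaps}.

Fix $k_0$. For $j\le k_0\le k$, write
\[
\xi_{n,j}=(\xi_{n,j}-\xi_{n,k}-\log k)+(\xi_{n,k}+\log k),
\]
and decompose $\eta_j$ in the same way. Let $d_n$ be the bounded-Lipschitz distance between the conditional law of $(\xi_{n,j})_{j\le k_0}$ given $\cG_n$ and the law of $(\eta_j)_{j\le k_0}$. By \eqref{eq:gaps},
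\[
\limsup_{n\to\infty}\E d_n\le K\limsup_{n\to\infty}\E\bigl[1\wedge|\xi_{n,k}+\log k|\bigr]+K\,\E\bigl[1\wedge|\eta_k+\log k|\bigr],
\]
where $K$ depends only on $k_0$. By \eqref{eq:anchor} and \eqref{eq:lln}, the right side tends to zero as $k\to\infty$. This proves \eqref{eq:PPP} and its conditional version.
\end{proof}

\section*{The 1RSB structure of the Gibbs weights}

We turn to Proposition~\ref{prop:weights}. Set $b_n:=\beta_n/\lambda_n\to1/\theta>1$. Fix $\varepsilon\in(0,1]$, together with the corresponding $J_n$, $N$, $s$, $\cI$ and $z_i$. With $\bar\sigma_i:=\sigma_i-g'(x_i)$, define
\[
a(\sigma):=\frac1{Ns^2}\sum_{i\in\cI}z_i\bar\sigma_i,\qquad
R(\sigma,\tau):=\frac1N\sum_{i\in\cI}\bar\sigma_i\tau_i,\qquad
\hat u:=\frac1N\sum_{i\in\cI}g''(x_i),\qquad u:=\E\hat u .
\]
Note that $u\ge u_*:=\min_{[-L,L]}g''>0$, and that $u_*$ depends on neither $n$ nor $\varepsilon$. Let $\langle\cdot\rangle$ denote the average over two independent samples $\sigma,\tau$ from $G_n$. We first show that the overlap $R$ takes asymptotically only the values $u$ and $0$.

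\begin{lemma}\label{lem:overlap}
Under \eqref{eq:P1} and \eqref{eq:P2}, the variable
\[
\Delta_n:=|\hat u-u|+\Bigl\langle\,1\wedge|a(\sigma)|+|R(\sigma,\sigma)-u|+\ind{\sigma\ne\tau}|R(\sigma,\tau)|\,\Bigr\rangle,
\]
set to $0$ when $\cG_n=\emptyset$, satisfies $\E\Delta_n\to0$.
\end{lemma}

\begin{proof}
Let $\mu:=\bigotimes_ip_{x_i}$, so that $q_\sigma\le e^{C_n}P(\sigma)=e^{-Y(\sigma)}\mu(\sigma)$. For any $\delta>0$ and large $n$, \eqref{eq:P1} gives
\[
\E\Bigl[\sum_{\sigma\in\cG_n\setminus\cT_\delta}e^{b_nY(\sigma)}\Bigm|h\Bigr]
\le D_n\sum_{\sigma\notin\cT_\delta}\mu(\sigma)e^{(b_n-1)Y(\sigma)}
\le D_ne^{-(b_n-1)\delta V_n}.
\]
On the other hand, by \eqref{eq:P2}, $\sum_{\sigma\in\cG_n}e^{b_nY(\sigma)}\ge e^{-b_n\delta'V_n}$ w.h.p.\ for every $\delta'>0$. Choosing $\delta'<(1-\theta)\delta$, we conclude that
\begin{equation}\label{eq:mass}
G_n(\cG_n\setminus\cT_\delta)\to0\quad\text{in probability.}
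\end{equation}

Fix $\zeta>0$. Call $\sigma$ \emph{bad} if $|a(\sigma)|>\zeta$ or $|R(\sigma,\sigma)-\hat u|>\zeta$, and call a pair $\sigma\ne\tau$ \emph{bad} if $|R(\sigma,\tau)|>\zeta$. Under $\mu\otimes\mu$, the variables $a(\sigma)$, $R(\sigma,\sigma)-\hat u$ and $R(\sigma,\tau)$ are sums of independent, bounded, centered terms. On the event \eqref{eq:good}, Hoeffding's inequality bounds the probability that the first exceeds $\zeta$ in modulus by $2e^{-\zeta^2Ns^2/K}$. For each of the other two, the bound is $2e^{-\zeta^2N/K}$. By Lemma~\ref{lem:env}(b), all three bounds are at most $2e^{-c_0V_n}$, for some $c_0=c_0(\varepsilon,\zeta)>0$.

Take $\delta<\min\{1,c_0/3\}$. On $\cT_\delta$ we have $q_\sigma\le e^{\delta V_n}\mu(\sigma)$. Given $h$ satisfying \eqref{eq:good}, the expected number of bad configurations and bad pairs in $\cG_n\cap\cT_\delta$ is therefore at most $6D_ne^{(2\delta-c_0)V_n}$, which tends to zero. So w.h.p.\ there are none. Also $\var\hat u\le K/N\to0$. Together with \eqref{eq:mass}, this gives $\Delta_n\le3\zeta+o_\PP(1)$. Finally, $\Delta_n\le K(1+|\cI|/N)$ is bounded in $L^2$, so $\E\Delta_n\to0$.
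\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For a sequence $w$ write $S_k(w):=\sum_jw_j^k$. Fix integers $d\ge0$ and $k,k_1,\dots,k_d\ge1$, and set
\[
r:=k+\sum_{j\le d}k_j,\qquad\Phi:=\prod_{j\le d}S_{k_j},\qquad\Phi_j:=\prod_{j'\ne j}S_{k_{j'}},
\]
\[
\mathcal R_\theta:=(k-\theta)S_k\Phi+\sum_{j\le d}k_jS_{k+k_j}\Phi_j-rS_{k+1}\Phi .
\]
Let $\E_h$ denote the expectation over $h$ with $\cG_n$ fixed. By \eqref{eq:P2} we may assume $\cG_n\ne\emptyset$. We claim that
\begin{equation}\label{eq:rec}
\E_h\mathcal R_\theta(w^{(n)})\to0\quad\text{in probability.}
\end{equation}
In the proof of this claim, $n$ is so large that $Ns^2\ge1$. The constants $K$, and those implied by $O(\cdot)$, depend on neither $\varepsilon$ nor $\cG_n$.

\emph{Derivatives.} Let $F_\sigma:=G_n(\sigma)^k\,\Phi(w^{(n)})\le G_n(\sigma)$. Regard the numbers $\lambda_nH_n(\tau)$, $\tau\in\cG_n$, as free variables, and write $\nabla_\tau$ for the corresponding partial derivatives. Then
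\[
\nabla_\tau G_n(\sigma)=b_nG_n(\sigma)\bigl(\ind{\sigma=\tau}-G_n(\tau)\bigr),\qquad
\nabla_\tau S_j=jb_n\bigl(G_n(\tau)^j-G_n(\tau)S_j\bigr).
\]
These formulas give
\begin{equation}\label{eq:grad}
|\nabla_\tau F_\sigma|\le KG_n(\sigma)\bigl(\ind{\sigma=\tau}+G_n(\tau)\bigr),\qquad
\sum_{\sigma\in\cG_n}(\nabla_\sigma F_\sigma-F_\sigma)=b_n\mathcal R_{1/b_n}(w^{(n)}).
\end{equation}
The derivative of $F_\sigma$ with respect to $x_i$ is $\partial_iF_\sigma=\sum_\tau\tau_i\nabla_\tau F_\sigma$. Now $F_\sigma$ is a sum of products of $r$ Gibbs weights, and $|\partial_i\log G_n(\tau)|\le b_n\ell$, $|\partial_i^2\log G_n(\tau)|\le b_n^2\ell^2$. Hence $|\partial_iF_\sigma|+|\partial_i^2F_\sigma|\le KG_n(\sigma)$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $i\in\cI$ define
\[
f_i:=\sum_{\sigma\in\cG_n}\bar\sigma_i\,\chi(a(\sigma))\,F_\sigma .
\]
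As $x_i$ varies in $J_n$, the set $\cI$ does not change, and $|\partial_ia(\sigma)|+|\partial_i^2a(\sigma)|\le K/(Ns^2)$. Since $g'$, $g''$ and $g'''$ are bounded, we get $|\partial_i^2f_i|\le K$ on $J_n$.

\emph{Integration by parts.} Let $\E_i$ be the expectation given $\cG_n$, $\cI$ and $(x_j)_{j\ne i}$. For $i\in\cI$ we have $\E_iz_i=0$, $\E_iz_i^2=s^2$ and $|z_i|\le\varepsilon$. Taylor expansions of $f_i$ and $\partial_if_i$ at $z_i=0$ therefore give
\[
\bigl|\E_i[z_if_i]-s^2\,\E_i[\partial_if_i]\bigr|\le K\varepsilon s^2 .
\]
Sum over $i\in\cI$, divide by $Ns^2$, and apply $\E_h$. Using $\E|\cI|=N$ and $\partial_i\bar\sigma_i=-g''(x_i)$, we obtain
\begin{equation}\label{eq:ibp}
\E_h\sum_\sigma a(\sigma)\chi(a(\sigma))F_\sigma
=\E_h\sum_\sigma\chi(a(\sigma))\Bigl(\sum_\tau R(\sigma,\tau)\nabla_\tau F_\sigma-\hat uF_\sigma\Bigr)
+O\Bigl(\varepsilon+\frac1{Ns^2}\Bigr).
\end{equation}
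The term $1/(Ns^2)$ accounts for the derivative of the cutoff.

We have $|a\chi(a)|\le2(1\wedge|a|)$, so the left side of \eqref{eq:ibp} is $O(\E_h\Delta_n)$. On the right side, replace $R(\sigma,\tau)$ by $u\ind{\sigma=\tau}$ and $\hat u$ by $u$, and then $\chi$ by $1$. By the first part of \eqref{eq:grad} and the bound $1-\chi(a)\le1\wedge|a|$, the total error is again $O(\E_h\Delta_n)$. The second part of \eqref{eq:grad} now yields
\[
u_*b_n\bigl|\E_h\mathcal R_{1/b_n}(w^{(n)})\bigr|\le K\Bigl(\varepsilon+\frac1{Ns^2}+\E_h\Delta_n\Bigr).
\]
Let $n\to\infty$, using Lemma~\ref{lem:overlap}, and then let $\varepsilon\to0$. This proves \eqref{eq:rec}.

\emph{Identification of the limit.} If $w$ has law $\PD(\theta,0)$, then $\E\mathcal R_\theta(w)=0$. These are Talagrand's identities, and we recall why they hold. Sample indices independently from $w$. Given the partition of the first $r$ samples into classes of equal values, the next sample joins a given class of size $j$ with probability $(j-\theta)/r$ \cite[Theorem~3.2]{Pitman}. Split the first $r$ samples into groups of sizes $k,k_1,\dots,k_d$. Then $\E[S_{k+1}\Phi]$ is the probability that each group is constant and that the next sample joins the first group. The class of that group has size $k$ plus the sum of the $k_j$ over the groups that coincide with it. This gives $\E\mathcal R_\theta(w)=0$.

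Assign degree $j$ to $S_j$. Every monomial of degree $r+1$, other than $S_1^{r+1}=1$, has the form $S_{k+1}\Phi$. The other terms of $\mathcal R_\theta$ have degree $r$. By induction on the degree, \eqref{eq:rec} shows that the $\E_h$-expectation of every monomial in the $S_j(w^{(n)})$ converges in probability to its $\PD(\theta,0)$ value.

The set $\{w_1\ge w_2\ge\dots\ge0,\ \sum_jw_j\le1\}$ is compact in the product topology. On it the functions $S_j$, $j\ge2$, are continuous and separate points. By the Stone--Weierstrass theorem, the conditional law of $w^{(n)}$ converges in probability to $\PD(\theta,0)$ for that topology. The limit has total mass one almost surely, so Skorokhod's representation and Scheff\'e's lemma upgrade the convergence to $\ell^1$. Averaging over $\cG_n$ gives \eqref{eq:PD}.
\end{proof}

\section*{Breakdown at the threshold}

If the maximizer of $H_n$ survives the thinning with a probability that does not vanish, then the additive structure of $H_n$ remains visible among the top levels. This is the obstruction behind Theorem~\ref{thm:sharp}.

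\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:ball}, $h_1\ne0$ almost surely, and $0$ is an accumulation point of the support. Assume (i). As in \eqref{eq:Gam}, we have $0<C_n<n\gamma$ for large $n$. Every subsequence therefore has a further subsequence in one of the regimes (A)--(C). Theorem~\ref{thm:main} gives the last assertion, and in particular (ii) and (iii).

Suppose that $C_n\not\to\infty$. Then $\E|\cG_n|\le e^{C_n}$ is bounded along a subsequence. For some $k$, with probability at least $1/2$ along that subsequence, $E_{n,k}=-\infty$ and $w^{(n)}_k=0$. This excludes (ii) and (iii).

Suppose finally that $\PP(\Gamma_n-C_n\le B)\ge2\delta$ along a subsequence, for some $B,\delta>0$. Let $\sigma^1$ be the unique maximizer of $H_n$ on $\Omega^n$, so that $P(\sigma^1)=e^{-\Gamma_n}$. Let $i$ and $j$ be two sites carrying the smallest and the second smallest of $|h_1|,\dots,|h_n|$. Obtain $\sigma^2$ from $\sigma^1$ by changing the spin at $i$, obtain $\sigma^3$ by changing the spin at $j$, and obtain $\sigma^4$ by making both changes. Then
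\[
H_n(\sigma^1)+H_n(\sigma^4)=H_n(\sigma^2)+H_n(\sigma^3),
\]
and all four energies are at least $H_n(\sigma^1)-2\ell|h_j|$.

A configuration with at least this energy can differ from $\sigma^1$ only at sites $i'$ with $\ell_0|h_{i'}|\le2\ell|h_j|$. The lower bound in \eqref{eq:ball} gives $|h_j|=O_\PP(n^{-1/\alpha})$, and the upper bound then shows that the number of such sites is tight. Hence there is $k$ such that, with probability at least $1-\delta$, at most $k$ configurations reach this energy.

Given $h$ with $\Gamma_n-C_n\le B$, the four configurations are all retained with probability at least $(e^{-B}(\min p)^2)^4$. So, with probability bounded away from zero along the subsequence, there are distinct $j_1,\dots,j_4\le k$ with
\[
E_{n,j_1}+E_{n,j_4}=E_{n,j_2}+E_{n,j_3},\qquad
w^{(n)}_{j_1}w^{(n)}_{j_4}=w^{(n)}_{j_2}w^{(n)}_{j_3}.
\]
The first relation is preserved by every affine normalization, and the second holds for every $\beta_n$. Both define closed sets. These sets have probability zero under the respective limit laws, because $(\eta_1,\dots,\eta_k)$ has a density. The portmanteau theorem excludes (ii) and (iii).
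\end{proof}

\section*{Deterministic sets}

Given a deterministic set $\cC_n$, let $\cG_n$ be its image under a uniform element of $\mathfrak S_n$, independent of $h$. The law of $(h_1,\dots,h_n)$ and the function $M_n$ are invariant under $\mathfrak S_n$. The ranked energies of $\cG_n$, jointly with $M_n$ and $A_n$, therefore have the same law as those of $\cC_n$. Moreover, if $O$ is the orbit of $\sigma$ and $O'$ is the orbit of $(\sigma,\tau)$, then
\begin{equation}\label{eq:orbit}
\PP(\sigma\in\cG_n)=\frac{|\cC_n\cap O|}{|O|},\qquad
\PP(\sigma,\tau\in\cG_n)=\frac{|\cC_n^2\cap O'|}{|O'|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Here $\lambda_n=\tilde\lambda$, and $V_n$ is a fixed positive multiple of $n$. Since $q_\sigma$ is constant on orbits, \eqref{eq:bal} and \eqref{eq:orbit} give \eqref{eq:P1} for all $\tau\ne\sigma$. We verify \eqref{eq:P2}. Fix $\delta>0$.

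First we show that, for some $\delta'>0$,
\begin{equation}\label{eq:many}
q(\cT_\delta)\ge e^{\delta'n}\quad\text{w.h.p.}
\end{equation}
Let primes denote the objects associated with $C_n'=nc'$, where $0<c'<c$. The function $G(\lambda):=\E g(\lambda h_1)$ is finite and continuous, since $g$ is Lipschitz and $\E|h_1|<\infty$. By \eqref{eq:center} and the law of large numbers, $A_n'/n\to(G(\tilde\lambda')+c')/\tilde\lambda'$ in probability. The energy threshold defining $\cT_\delta$, divided by $n$, converges to a number strictly below $(G(\tilde\lambda)+c)/\tilde\lambda$. So $\cS_n'(0)\subset\cT_\delta$ w.h.p., if $c'$ is close enough to $c$. By Proposition~\ref{prop:kernel}, w.h.p.\ $q'(\cS_n'(0))\ge\frac12$ and $q'_\sigma\le e^{-n/K}$ on $\cS_n'(0)$. On that set,
\[
q_\sigma=\min\{1,e^{n(c-c')}q'_\sigma\}\ge e^{n\min\{c-c',\,1/K\}}q'_\sigma,
\]
and \eqref{eq:many} follows.

Let $Z:=|\cG_n\cap\cT_\delta|$. There are at most $(n+1)^{|\Omega|}$ orbits of configurations. On the event in \eqref{eq:many}, for large $n$, \eqref{eq:bal} and \eqref{eq:orbit} give
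\[
\E[Z\mid h]\ge\frac{q(\cT_\delta)}{D_n}-(n+1)^{|\Omega|}\ge\frac{q(\cT_\delta)}{2D_n},\qquad
\E[Z^2\mid h]\le2D_n\,q(\cT_\delta)^2 .
\]
By the Cauchy--Schwarz inequality, $\PP(Z>0\mid h)\ge1/(8D_n^3)$ on that event.

We improve this bound by concentration. Let $\Psi:=\max_{\cG_n}Y$, and let $\Psi_B$ be the same maximum computed with the truncated fields $h_i\ind{|h_i|\le B}$. Since $|\partial Y/\partial h_i|\le\tilde\lambda\ell$,
\[
|\Psi-\Psi_B|\le\tilde\lambda\ell\sum_{i\le n}|h_i|\ind{|h_i|>B}.
\]
Choose $B$ so large that the right side is at most $\delta V_n$ w.h.p. This event depends only on $h$, so
\[
\PP(\Psi_B\ge-2\delta V_n)\ge\frac{1-o(1)}{8D_n^3}=e^{-o(n)}.
\]
The conditional law of $\Psi_B$ given $\cG_n$ does not depend on $\cG_n$, and changing one field changes $\Psi_B$ by at most $2\tilde\lambda\ell B$. McDiarmid's inequality gives $\PP(|\Psi_B-\E\Psi_B|>\delta V_n)\le2e^{-n/K}$. Comparing the two bounds, we find $\E\Psi_B\ge-3\delta V_n$ for large $n$. Hence $\Psi\ge-5\delta V_n$ w.h.p., which proves \eqref{eq:P2}.

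Proposition~\ref{prop:weights} now gives \eqref{eq:PD} and \eqref{eq:gaps} for $\cG_n$, and thus for $\cC_n$. By \eqref{eq:gaps}, \eqref{eq:lln} and a diagonal argument, there is a deterministic sequence $k_n\to\infty$ such that \eqref{eq:PPP} holds with the centering $E_{n,k_n}+\tilde\lambda^{-1}\log k_n$. As $\cC_n$ is deterministic, this centering is $h$-measurable.
\end{proof}

Balanced sequences are plentiful. For a pairwise independent thinning, Markov's and Chebyshev's inequalities show that each inequality in \eqref{eq:bal} fails with probability at most $4/D_n$. There are $O(n^{|\Omega|^2})$ orbits. With $D_n=n^{|\Omega|^2+2}$, the Borel--Cantelli lemma shows that almost every realization is balanced. This applies in particular to the thinning of \cite{CFa,CFb}.

The factor $e^{o(n)}$ in \eqref{eq:bal} cannot be replaced by $e^{\delta n}$ for any $\delta>0$. In the symmetric case, take $\delta$ small, freeze $\lfloor\delta n\rfloor$ spins, and place on the other sites a set that is balanced with parameter $c/(1-\delta)$. The resulting set satisfies \eqref{eq:bal}, for the larger group, with $D_n=2^{\delta n}e^{o(n)}$. By Theorem~\ref{thm:det}, its limits have the parameter $I^{-1}(c/(1-\delta))$ in place of $\tilde\lambda$.

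\begin{proof}[Proof of Corollary~\ref{cor:bch}]
We use the following facts, valid for large $n$ \cite[Chapter~9]{MS}. The code $\cC_n$ is linear, has minimum distance at least $2r+1$, and contains the all-ones word. Its dual $\cC_n^\perp$ has $(n+1)^r$ words. By the Carlitz--Uchiyama bound, the weight $j$ of each nonzero dual word satisfies $|j-\frac{n+1}2|\le(r-1)\sqrt{n+1}$, and hence $|n-2j|\le2r\sqrt n$.

Take $\mathfrak S_n$ to include the spin flips. Then $\cG_n$ is a thinning with $q_\sigma=q_n=(n+1)^{-r}$. Also $\Gamma_n-C_n=r\log(n+1)$, so we are in regime (C). Let $B_d$ be the number of codewords of weight $d$. For $\sigma,\tau$ at distance $d$, \eqref{eq:orbit} gives $\PP(\sigma,\tau\in\cG_n)=q_nB_d/\binom nd$. The proof of Theorem~\ref{thm:main} does not use \eqref{eq:pair} for $d=n$. Since $B_d=B_{n-d}$, and $B_d=0$ for $1\le d\le2r$, it suffices to show that
\begin{equation}\label{eq:Bd}
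B_d=(1+o(1))\,q_n\binom nd\qquad\text{uniformly for }2r+1\le d\le n/2 .
\end{equation}
This estimate goes back to Sidel'nikov \cite{Sid}; we include a proof.

Let $Q_d(j)$ be the coefficient of $z^d$ in $(1-z)^j(1+z)^{n-j}$, so that $Q_d(0)=\binom nd$. The MacWilliams identity reads $B_d=q_n\sum_{y\in\cC_n^\perp}Q_d(|y|)$, where $|y|$ is the weight of $y$. We must therefore show that $|Q_d(j)|/\binom nd=o(n^{-r})$ when $|n-2j|\le2r\sqrt n$.

For $d\le n/4$, apply Cauchy's estimate on the circle $|z|=\sqrt{d/n}$. With $\log|1\pm z|\le\pm\operatorname{Re}z+|z|^2/2$ and $\binom nd\ge(n/d)^d$, it gives
\[
\frac{|Q_d(j)|}{\binom nd}\le\Bigl(\frac{ed}n\Bigr)^{d/2}e^{2r\sqrt d}
\le\Bigl(\frac{4d}n\Bigr)^{r+1/2}\Bigl(\frac e4\Bigr)^{d/2}e^{2r\sqrt d}\le Kn^{-r-1/2}.
\]
For $n/4<d\le n/2$, use the circle $|z|=1$, on which $|1-z^2|\le2$. This gives $|Q_d(j)|\le2^{n/2+2r\sqrt n}$, while $\binom nd\ge2^{0.8n}$ for large $n$. Thus \eqref{eq:Bd} holds.
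\end{proof}

\section*{Conclusion}

For fields with finite variance satisfying \eqref{eq:ball}, an independent thinning of the linear model has REM statistics exactly when $C_n$ and $\Gamma_n-C_n$ both diverge. In that range, mutual independence can be replaced by the two-point bound \eqref{eq:pair}: the randomness of the fields supplies the higher correlations of the Poisson process. For the same reason the REM limits hold on deterministic sets, under the hypotheses of Theorem~\ref{thm:det} or of Corollary~\ref{cor:bch}.

Fields whose support has no finite accumulation point are not covered in regime (A). Some restriction is needed there, since fields and spins with values $\pm1$ give energies on a lattice.

\end{document}
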